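\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1.}}
\newcommand{\done}{\hfill$\blacksquare$\vspace{2mm}}

\begin{document}

\title{Stochastic linear-quadratic control from one sampled trajectory: which coefficient matrices need to be known?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well the optimal gain of a continuous-time stochastic linear-quadratic (SLQ) problem can be learned from $l$ exact, equally spaced samples of one trajectory on a fixed time interval. The system has $n\ge2$ states, one Brownian motion, drift matrices $A,B$ and diffusion matrices $C,D$. For almost every stabilizable system driven by i.i.d.\ sample-and-hold exploration noise with a density, the gain can be estimated consistently if and only if $A$ or $B$ is known. If $C$ or $D$ is known as well, an explicit algorithm has error $O_P(l^{-(\kappa_n-1)/2})$, where $\kappa_n=\log_\varphi(n\log n)+O(1)$ and $\varphi$ is the golden ratio. The exponent therefore grows with the state dimension. When one drift matrix is unknown, this rate is optimal for a class of bounded exploration noises. If also there are at most $n$ inputs, no adaptive sample-and-hold input gives an exponent of larger order than $\log n$.
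\end{abstract}

\noindent{\bf Keywords:} stochastic linear-quadratic optimal control; data-driven; policy iteration; single trajectory; free Lie algebra

\section{Introduction}

The SLQ problem goes back to Wonham (1968). In its infinite-horizon form it concerns the system
\begin{equation}\label{sys}
dX(s)=[AX(s)+Bv(s)]ds+[CX(s)+Dv(s)]dW(s),\qquad X(0)=x_0,
\end{equation}
where $X\in\R^n$, $v\in\R^m$ and $W$ is a one-dimensional Brownian motion. The optimal gain $K^*$ comes from a stochastic algebraic Riccati equation (SARE) that involves all four matrices.

Several data-driven methods solve the SARE with less information. Jiang and Jiang (2012) treated deterministic systems. For (\ref{sys}), Li et al.\ (2022) gave a policy iteration that needs $B,C,D$. Zhang and Li (2022) needed only $D$, and Zhang (2022) needed none of the matrices. The three stochastic algorithms take expectations over $W$ as their data. With exact expectations they all return $K^*$, so their analysis does not show what the known matrices are worth.

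Finite data have been studied in system identification, for discrete time by Xing et al.\ (2021) and Coppens and Patrinos (2022). The closest work is that of Liu and Wang (2026), who estimate all four matrices of (\ref{sys}) from one trajectory sampled with step $h$ on $[0,T]$. Their errors are $O_P(T^{-1/2}+h)$ for the drift and $O_P(L^{-1/2}+h)$ for the diffusion, where $L\le T/h$ is a number of segments. In statistics, it is known that a degenerate diffusion matrix can improve rates of estimation (Ditlevsen and Samson, 2019; Gloter and Yoshida, 2020; Iguchi et al., 2023). Those papers treat ergodic models whose coordinates are split in advance into a rough group and at most two smooth groups. In (\ref{sys}) the degenerate directions are unknown and move with the state and the input.

Motivated by the partial model of Zhang and Li (2022), we ask what each choice of known matrices is worth when the data are one sampled trajectory. Fix $T$ and let $h=T/l\to0$. For $n\ge2$, almost every stabilizable system and exploration noise satisfying Assumption 2 below, we obtain the following rates.

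\begin{center}
\begin{tabular}{llll}
\hline
$A$ or $B$ known & $C$ or $D$ known & error in $(C,D)$ & error in $K^*$\\
\hline
no & no & $h^{1/2}$ & no consistent estimator\\
no & yes & $h^{\kappa/2}$ & no consistent estimator\\
yes & yes & $h^{\kappa/2}$ & $h^{(\kappa-1)/2}$\\
yes & no & $h^{(\kappa'-1)/2}$ & $h^{(\kappa'-1)/2}$\\
\hline
\end{tabular}
\end{center}

Here $\kappa=\log_\varphi(n\log n)+O(1)$ and $\kappa'=\log_\varphi n+O(1)$ are explicit integers depending only on $n$, and $\varphi=(1+\sqrt5)/2$. For example, $\kappa=7$ when $n=10$. Knowing $D$ then improves the rate for $C$ from $l^{-1/2}$ to $l^{-7/2}$, yet leaves $K^*$ undetermined. Knowing $B$ as well gives $K^*$ with error $O_P(l^{-3})$ and excess cost $O_P(l^{-6})$.

The rates in the first three rows are optimal for a class of bounded exploration noises, provided, for $K^*$, that one drift matrix is unknown. In the last row we do not determine the exact exponent. If $m\le n$ and one drift matrix is unknown, no adaptive sample-and-hold input gives $K^*$ an exponent of larger order than $\log n$.

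The reason for these rates is that one Brownian motion reaches $n$ directions only through Lie brackets of the drift and diffusion matrices. Each increment of $X$ therefore lies very close to a lower-dimensional surface. We show that, generically, the only parameter changes that preserve these surfaces to leading order are along the brackets themselves. One known block of a matrix is enough to exclude them.

Section 2 formulates the problem and proves the algebraic facts. Section 3 gives the algorithm and its rates, and Section 4 the lower bounds. Section 5 treats an example, and Section 6 concludes.

\head{Notations} $|\cdot|$ is the Euclidean norm of a vector or matrix, $M^+$ is the Moore--Penrose inverse, and $[U,V]=UV-VU$. The symbol $\lesssim$ hides a constant independent of $h$, which may depend on the system, on $n$ and on $T$. Sums over $j$ run from $0$ to $l-1$.

\section{Problem formulation and some preliminaries}

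Let $n\ge2$. The cost is
\[
J(v)=\E\int_0^\infty\big[X^\top QX+2v^\top SX+v^\top Rv\big]ds,
\]
with known $Q,S,R$. A matrix $K$ is a stabilizer if $v=KX$ gives $\E|X(s)|^2\to0$ for every initial state.

\head{Assumption 1} $R>0$, $Q-S^\top R^{-1}S>0$, and a stabilizer $K_0$ is given.

\head{Lemma 1} (Li et al., 2022; Zhang and Li, 2022, Lemma 1.) Under Assumption 1, put $A_i=A+BK_i$ and $C_i=C+DK_i$, and iterate
\begin{gather*}
P_{i+1}A_i+A_i^\top P_{i+1}+C_i^\top P_{i+1}C_i+K_i^\top RK_i+S^\top K_i+K_i^\top S+Q=0,\\
K_{i+1}=-(R+D^\top P_{i+1}D)^{-1}(B^\top P_{i+1}+D^\top P_{i+1}C+S).
\end{gather*}
Then $(P_i,K_i)\to(P^*,K^*)$, where $K^*$ is the optimal gain and $P^*$ is the stabilizing solution of the SARE
\[
PA+A^\top P+C^\top PC+Q=(PB+C^\top PD+S^\top)(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S).
\]

The derivative of the SARE at $P^*$ is the closed-loop Lyapunov operator, which is invertible. Hence $P^*$ and $K^*$ are analytic on the open set of stabilizable systems.

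We now describe the data. Put $h=T/l$, $\eps=\sqrt h$ and $t_j=jh$, and apply $v(s)=e_j$ on $[t_j,t_{j+1})$. The \emph{record} consists of all the $X(t_j)$ and $e_j$.

\head{Assumption 2} The $e_j$ are i.i.d.\ and independent of $W$. Their law does not depend on $h$ and has a density, mean zero and finite moments of all orders.
\vspace{2mm}

Changing the sign of $(C,D,W)$ affects neither the record nor $K^*$, so we normalize $D_{11}>0$. If $C$ or $D$ is known, the sign can be read from that matrix instead.

\head{Definition 1} Fix a system and the list of known matrices. Consider all sequences of true systems, indexed by $h$, that converge to this system and share its known matrices. An estimator \emph{has rate $r_h$} if its error is $O_P(r_h)$ along every such sequence. A quantity \emph{cannot be estimated faster than $r_h$} if no estimator has error $o_P(r_h)$ along every such sequence.
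\vspace{2mm}

Let $\fm$ be the algebra of $(n+m)\times(n+m)$ matrices whose last $m$ rows vanish. The upper $n\times n$ and $n\times m$ parts of such a matrix are its \emph{left} and \emph{right blocks}. We identify $\R^n$ with $\R^n\times\{0\}$ and write $z=(x,v)$. Set
\[
F=\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad c=\begin{pmatrix}C&D\\0&0\end{pmatrix},\qquad a=F-\tfrac12c^2,\qquad\theta=(a,c).
\]
The map $(A,B,C,D)\mapsto\theta$ is a polynomial bijection with polynomial inverse. Put $z_j=(X(t_j),e_j)$ and $y_j=(X(t_{j+1}),e_j)$. Then $y_j=\Phi_j(1)z_j$, where
\begin{equation}\label{flow}
d\Phi_j=\eps^2a\Phi_j\,ds+\eps c\Phi_j\circ dW_j,\qquad\Phi_j(0)=I,
\end{equation}
and $W_j(s)=\eps^{-1}[W(t_j+hs)-W(t_j)]$.

Let $\mathfrak f$ be the free Lie algebra on letters $\mathsf a,\mathsf c$ of weights $2,1$, and let $\mathfrak h$ be the ideal generated by $\mathsf c$. Fix a basis $L_1=\mathsf c$, $L_2=[\mathsf c,\mathsf a]$, $L_3,\dots$ of $\mathfrak h$, each element being obtained from $\mathsf c$ by bracketing repeatedly with letters. Order it so that the weights $w_i$ are nondecreasing, and define
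\[
\kappa=\kappa_n:=w_n.
\]
Let $b_k$ be the dimension of $\mathfrak f$ in weight $k$. The Poincar\'e--Birkhoff--Witt (PBW) theorem gives $\prod_k(1-t^k)^{-b_k}=(1-t-t^2)^{-1}$; see Reutenauer (1993). By M\"obius inversion $b_k\sim\varphi^k/k$, so $\kappa_n=\log_\varphi(n\log n)+O(1)$. Some values are as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
$n$&2&3&4--5&6--7&8--11&12--16&17--24&100\\
\hline
$\kappa_n$&3&4&5&6&7&8&9&13
\end{tabular}
\end{center}
Let $\kappa'$ be the largest $k$ such that at most $n$ words in $\mathsf a,\mathsf c$, the empty word included, have weight $\le k$. If this number is less than $2$, put $\kappa'=2$. Words of a given weight are counted by the Fibonacci numbers, so $\kappa'=\log_\varphi n+O(1)$. Also $\kappa'\le\kappa$, since fewer than $n$ of the $L_i$ have weight below $\kappa'$.

Write $L_i(\theta)\in\fm$ for the value of $L_i$ at $(a,c)$. Let $r_k$ be the number of $i$ with $w_i<k$, and put
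\[
H_k(\theta)=\operatorname{span}\{L_i(\theta):w_i<k\},\qquad M_k(\theta,z)=[L_1(\theta)z,\dots,L_{r_k}(\theta)z]\in\R^{n\times r_k}.
\]
Note that $1\le r_k<n$ for $2\le k\le\kappa$.

\head{Definition 2} The parameter $\theta$ is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] The vectors $L_1(\theta)z,\dots,L_n(\theta)z$ are linearly independent for some $z=(0,v)$. The left blocks of $L_1(\theta),\dots,L_{n-1}(\theta)$ are linearly independent.
\item[(R2)] If $2\le k\le\kappa$ and $\Delta\in\fm\setminus H_k(\theta)$, then $[M_k(\theta,z),\Delta z]$ has full column rank for some $z$.
\item[(R3)] The matrices $L_i(\theta)$ and $cL_i(\theta)+L_i(\theta)c$ with $w_i<\kappa'$ have linearly independent left blocks and linearly independent right blocks.
\item[(R4)] The pair $(A-\frac12C^2,D)$ is controllable.
\end{itemize}

\head{Lemma 2} Every $\theta$ outside a proper algebraic set is regular.

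\head{Proof} Conditions (R1), (R3) and (R4) are rank conditions on polynomial matrices. One example for each part therefore suffices, and (R4) is clear.

\emph{(R1).} We build an affine representation from a derivation, a device used by Scheuneman (1974). The span $\mathfrak i$ of the $L_i$ with $i>n$ is an ideal of $\mathfrak f$, because bracketing with a letter raises the weight. Identify $\mathfrak h/\mathfrak i$ with $\R^n$. Let $\partial$ be the derivation with $\partial\mathsf a=0$ and $\partial\mathsf c=\mathsf c$. It maps $\mathfrak f$ into $\mathfrak h$ and multiplies each $L_i$ by a positive integer. Define
\[
\varrho(f)(x,v)=([f,x]+v_1\partial f,\,0),\qquad f\in\mathfrak f.
\]
By the Jacobi and Leibniz identities, $\varrho:\mathfrak f\to\fm$ is a Lie homomorphism. At $\theta=(\varrho(\mathsf a),\varrho(\mathsf c))$ and $z=(0,v)$ with $v_1=1$, we have $L_i(\theta)z=\partial L_i$. For $i\le n$ these vectors form a basis.

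With $(n-1,1)$ in place of $(n,m)$, the same construction yields two $n\times n$ matrices. Taking them as left blocks shows that
\begin{equation}\label{left}
L_1(\theta)z,\dots,L_{n-1}(\theta)z\ \text{ are independent for some $\theta$ and some $z=(x,0)$.}
\end{equation}
This also gives the second part of (R1).

\emph{(R2).} Put $r=r_k$. Let $g_0$ be the greatest common divisor of the $r\times r$ minors of $M_k$, viewed as polynomials in $(\theta,z)$. A change of state coordinates $G\in GL_n$ replaces $M_k$ by $GM_k$ and so preserves the span of the minors. It therefore multiplies $g_0$ by a character $(\det G)^p$.

The choice $G=tI$ multiplies $x$ and the right blocks of $a,c$ by $t$, and fixes the other variables. Thus $g_0$ has degree $np$ in the scaled variables, while the minors have degree $r<n$. Hence $p=0$, and $g_0$ does not involve $x$. As a divisor of polynomials homogeneous in $z$, it is homogeneous in $v$. A positive degree would make every minor vanish at $v=0$, contrary to (\ref{left}). So $g_0$ depends only on $\theta$.

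After division by $g_0$ the minors are coprime, and their common complex zero set has codimension at least two. By the theorem on dimensions of fibres, the same holds in the variable $z$ for every $\theta$ outside a proper algebraic set. For such $\theta$, the minors are coprime polynomials in $z$.

Suppose now that $[M_k,\Delta z]$ never has full column rank. Then $\Delta z=M_k\lambda(z)$ with $\lambda$ rational and homogeneous of degree zero. By Cramer's rule, the reduced denominator of each $\lambda_i$ divides every minor. So $\lambda$ is polynomial, hence constant, and $\Delta\in H_k(\theta)$.

\emph{(R3).} For $\kappa'=2$ the condition says that $C,C^2$ are independent and that $D,CD$ are independent, which is generic. Otherwise let the letters act by truncated left multiplication on the span of the words of weight $\le\kappa'$. This space has dimension at most $n$. The elements $L_i$ and $\mathsf cL_i+L_i\mathsf c$ with $w_i<\kappa'$ are independent by the PBW theorem, and they have weight $\le\kappa'$. Their values on the empty word are therefore independent. Taking the empty word as a state coordinate gives an example for the left blocks. Taking it as an input coordinate gives one for the right blocks. Unused coordinates are padded with zeros.\done

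Errors will be measured in norms adapted to the brackets. Put $\cL_i=\eps^{w_i}L_i(\theta)=L_i(\eps^2a,\eps c)$. For $U\in\fm$ and $k\ge1$, define
\begin{gather*}
\|U\|_{k,\theta}=\min\Big\{\sum|\lambda_i|+|\Delta|:\ U=\sum_{w_i<k}\lambda_i\cL_i+\eps^k\Delta,\ \Delta\in\fm\Big\},\\
d_k(\theta,\theta')=\eps\|a'-a\|_{k,\theta}+\|c'-c\|_{k,\theta}.
\end{gather*}
We omit the subscript $\theta$ when it is clear. We write $\cL_i'$ and $\tilde\cL_i$ for the scaled brackets at $\theta'$ and $\tilde\theta$.

\head{Lemma 3} Fix $k$, let $\eps\le1$, and let $\theta$ range over a bounded set.
\begin{itemize}
\item[(i)] $|U|\lesssim\eps\|U\|_k$ and $\|U\|_k\lesssim\|U\|_{k+1}\le\eps^{-1}\|U\|_k$. Also $\|\cL_i\|_k\lesssim1$ for each $i$.
\item[(ii)] $\|[U,V]\|_{k+1}\lesssim\|U\|_k\|V\|_k$ and $\|[U,\eps^2a]\|_{k+1}\lesssim\|U\|_k$.
\item[(iii)] Let $d_k(\theta,\theta')\le N$. With constants depending on $N$, we have $|\theta'|\lesssim1$, $\|\cL_1'-\cL_1\|_k\lesssim\eps$, and $\|\cL_i'-\cL_i\|_{k+1}\lesssim\eps$ for $i\ge2$. For small $\eps$, the norms $\|\cdot\|_{k,\theta}$ and $\|\cdot\|_{k,\theta'}$ differ by at most a factor $2$. Moreover $\|\cdot\|_{k+1,\theta}\lesssim\|\cdot\|_{k+1,\theta'}$.
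\end{itemize}

\head{Proof} Part (i) follows from the definition. For (ii), the brackets $[\cL_i,\cL_{i'}]$ and $[\cL_i,\eps^2a]$ are fixed linear combinations of scaled brackets, since $\mathfrak h$ is an ideal. Every term containing $\eps^k\Delta$ has a second factor of size $O(\eps)$.

In (iii), $\|\eps^2a'-\eps^2a\|_k+\|\eps c'-\eps c\|_k\le N\eps$. This and (i) bound $\theta'$. The bounds on $\cL_i'-\cL_i$ follow from (ii) by induction on the length of the bracket, using $[U',V']-[U,V]=[U'-U,V]+[U',V'-V]$.

Replacing $\cL_i'$ by $\cL_i$ in an optimal decomposition gives $\|U\|_{k,\theta}\le(1+O(\eps))\|U\|_{k,\theta'}$. The reverse replacement leaves a remainder of norm $O(\eps)\|U\|_{k,\theta}$. Iterating it gives $\|U\|_{k,\theta'}\le(1+O(\eps))\|U\|_{k,\theta}$. Finally, $\|\cL_i'\|_{k+1,\theta}\lesssim1$ for each $i$, which proves the last claim.\done

\section{Data-driven algorithm and its convergence rates}

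In this section Assumption 2 is in force. The true parameter $\theta$ may depend on $h$, and it converges to a regular parameter. The first lemma takes the place of the usual rank condition on the data.

\head{Lemma 4} Every moment of $z_j$ is bounded uniformly in $j$ and $h$. Let $\cS_h(z)$ be continuous positive semidefinite matrices of uniformly polynomial growth, converging locally uniformly to $\cS(z)$. Let $H$ be a subspace. Suppose that for each $y\notin H$, the function $y^\top\cS(z)y$ vanishes only on the zero set of some nonzero polynomial. Then $l^{-1}\sum_j\cS_h(z_j)$ converges in law to a random matrix whose kernel is almost surely contained in $H$.

\head{Proof} The moment bounds follow from Gronwall's inequality. Let $\Sigma>0$ be the covariance of $e_0$. From a state $x$, the increment of the Markov chain $X(t_j)$ has mean $hAx+O(h^2)$, covariance $h(Cxx^\top C^\top+D\Sigma D^\top)+o(h)$ and fourth moment $O(h^2)$. By Stroock and Varadhan (1979, Theorem 11.2.3), the interpolated chain converges in law to the solution of
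\begin{equation}\label{limit}
d\bar X=A\bar X\,ds+C\bar X\,dW+D\Sigma^{1/2}dW',\qquad\bar X(0)=x_0.
\end{equation}
Here the coefficients take their limiting values, and $W'$ is an independent Brownian motion.

Put $\bar\cS_h(x)=\E\,\cS_h(x,e_0)$, and define $\bar\cS$ likewise. The terms $\cS_h(z_j)-\bar\cS_h(X(t_j))$ are martingale differences. Hence the average converges in law to $T^{-1}\int_0^T\bar\cS(\bar X(s))ds$.

By (R4), the constant fields in (\ref{limit}) and their brackets with the Stratonovich drift span $\R^n$. H\"ormander's theorem then gives transition densities, so the values of $\bar X$ at distinct positive times have a joint density. Almost surely, therefore, no nonzero polynomial vanishes along the whole path.

Suppose that some $y\notin H$ lies in the kernel, and let $p$ be its polynomial. For each $s$, we have $p(\bar X(s),e)=0$ on a set of $e$ of positive measure, hence for all $e$. Every coefficient of $p$, as a polynomial in $e$, then vanishes along the path. This contradicts $p\ne0$.\done

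We start the estimation from the quadratic variation. Put $q_c(z)=(cz)(cz)^\top$. Let $\hat q$ be the least-squares fit of a matrix-valued quadratic form in $z_j$ to $h^{-1}(y_j-z_j)(y_j-z_j)^\top$. Let $c^{(1)}$ minimize $|q_{c'}-\hat q|$ over $c'\in\fm$, with the normalized sign, and put $\theta^{(1)}=(0,c^{(1)})$.

\head{Lemma 5} $d_1(\theta,\theta^{(1)})=O_P(1)$.

\head{Proof} The fitted data equal $W_j(1)^2q_c(z_j)$ up to $O(\eps)$ in every $L^p$. By Lemma 4, the Gram matrix of the quadratic monomials has an inverse of size $O_P(1)$. The variables $W_j(1)^2-1$ contribute a martingale average of size $O_P(l^{-1/2})$. So $\hat q-q_c=O_P(\eps)$.

The bilinear map $(U,V)\mapsto Uz(Vz)^\top+Vz(Uz)^\top$, with values in quadratic forms, vanishes only if $U=0$ or $V=0$. By compactness, $|c'-c|\,|c'+c|\lesssim|q_{c'}-q_c|$. Hence $c^{(1)}-c=O_P(\eps)$. This is the claim, since $\|\cdot\|_1=\eps^{-1}|\cdot|$.\done

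Next we construct a step that gains one power of $\eps$. By Chen's theorem (Reutenauer, 1993, Chapter 3), the formal solution of (\ref{flow}) at time $1$ is the exponential of a Lie series $\eps^2\mathsf a+\sum_i\eps^{w_i}\xi_{ij}L_i$. The $\xi_{ij}$ are polynomials in iterated integrals of $W_j$. Their law does not depend on $\theta$, $h$ or $j$, and $\xi_{1j}=W_j(1)$. Write $\exp_kU=\sum_{p\le k}U^p/p!$. Picard iteration gives, in every $L^p$,
\begin{equation}\label{chen}
\Phi_j(1)=\exp_k\Omega_j+O(\eps^{k+1}),\qquad\Omega_j=\eps^2a+\sum_{w_i\le k}\xi_{ij}\cL_i.
\end{equation}

Fix $2\le k\le\kappa$. With $M=M_k(\theta,z)$, define
\[
g=\det(M^\top M),\qquad\omega=e^{-1/g},\qquad\Pi=I-MM^+,\qquad\cS(\theta,z)\Delta=\omega\,\Pi\Delta zz^\top,
\]
where $\omega=0$ if $g=0$. Then $\cS(\theta,z)$ is a positive semidefinite operator on $\fm$ that vanishes on $H_k(\theta)$. The weight $\omega$ absorbs every power of $1/g$. So $\cS$ is smooth, and $\cS$ and $\partial_\theta\cS$ grow polynomially in $z$, locally uniformly in $\theta$.

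Let $\tilde\theta$ be the current estimate, and put $\tilde L_i=L_i(\tilde\theta)$. Let $M_j,g_j,\omega_j,\Pi_j$ be the above quantities at $(\tilde\theta,z_j)$. For $u\in\R^{r_k}$, put
\[
G_j(u)=\exp_k\Big(\eps^2\tilde a+\sum_{w_i<k}u_i\tilde L_i\Big)z_j.
\]
Starting from $u=0$, apply $u\mapsto u+M_j^+(y_j-G_j(u))$ a total of $k$ times, and call the result $\hat u_j$. Set
\begin{gather*}
\rho_j=\eps^{-k}\Pi_j(y_j-G_j(\hat u_j)),\qquad\zeta_j=\hat u_{1j}/\eps,\qquad\cG=\frac1l\sum_j\cS(\tilde\theta,z_j),\\
\Lambda=\sum_{w_i=k}\E[\xi_{i0}]\tilde L_i,\qquad\Lambda'=\sum_{w_i=k}\E[\xi_{10}\xi_{i0}]\tilde L_i.
\end{gather*}
The new estimate $\hat\theta=(\hat a,\hat c)$ is
\begin{equation}\label{update}
\begin{aligned}
\hat a&=\tilde a+\eps^{k-2}\hat\alpha,&\hat\alpha&=\cG^+\Big(\frac1l\sum_j\omega_j\rho_jz_j^\top\Big)-\Lambda,\\
\hat c&=\tilde c+\eps^{k-1}\hat\gamma,&\hat\gamma&=\cG^+\Big(\frac1l\sum_j\omega_j\zeta_j\rho_jz_j^\top\Big)-\Lambda'.
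\end{aligned}
\end{equation}

\head{Lemma 6} If $d_{k-1}(\theta,\tilde\theta)=O_P(1)$, then $d_k(\theta,\hat\theta)=O_P(1)$. The estimate $\tilde\theta$ may depend on the whole record.

\head{Proof} It suffices to work on the event $d_{k-1}(\theta,\tilde\theta)\le N$ for a fixed $N$. We write $O_j(\eps^p)$ for a quantity bounded by $\eps^p$ times a fixed polynomial in $1/g_j$ and $\Xi_j$. Here $\Xi_j$ is the sum of $|z_j|$, the $|\xi_{ij}|$ with $w_i\le k$, and $\eps^{-k-1}$ times the norm of the remainder in (\ref{chen}). It does not involve $\tilde\theta$, and all its moments are bounded. Thus $l^{-1}\sum_j\omega_jO_j(\eps)=O_P(\eps)$.

\emph{Step 1: expansion around $\tilde\theta$.} By Lemma 3(iii), $d_{k-1}(\tilde\theta,\theta)\le2N$. So there are bounded $\lambda_i,\mu_i,\alpha,\gamma$ such that
\begin{equation}\label{dec}
\eps^2(a-\tilde a)=\eps\sum_{w_i<k-1}\lambda_i\tilde\cL_i+\eps^k\alpha,\qquad
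\eps(c-\tilde c)=\eps\sum_{w_i<k-1}\mu_i\tilde\cL_i+\eps^k\gamma.
\end{equation}
The same lemma gives $\|\cL_i-\tilde\cL_i\|_{k,\tilde\theta}\lesssim\eps$ for $i\ge2$. Inserting these facts into (\ref{chen}) yields
\[
\Omega_j=\eps^2\tilde a+\sum_{w_i<k}u^*_{ij}\tilde L_i+\eps^k\Gamma_j+O_j(\eps^{k+1}),
\]
where
\[
u^*_{ij}=\eps^{w_i}(\xi_{ij}+O_j(\eps)),\qquad\Gamma_j=\alpha+\xi_{1j}\gamma+\sum_{w_i=k}\xi_{ij}\tilde L_i.
\]
Consequently $y_j=G_j(u_j^*)+\eps^k\Gamma_jz_j+O_j(\eps^{k+1})$.

\emph{Step 2: the residuals.} Let $g_j>0$. For $u,u'=O_j(\eps)$,
\[
G_j(u)-G_j(u')=M_j(u-u')+O_j(\eps)|u-u'|.
\]
One pass of the iteration therefore changes an error $u-u_j^*=O_j(\eps^p)$ into $O_j(\eps^{p+1})+O_j(\eps^k)$. The initial error is $O_j(\eps)$, so $\hat u_j-u_j^*=O_j(\eps^k)$. Since $\Pi_jM_j=0$, we obtain
\begin{equation}\label{res}
\rho_j=\Pi_j\Gamma_jz_j+O_j(\eps),\qquad\zeta_j=\xi_{1j}+O_j(\eps).
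\end{equation}

\emph{Step 3: removing the dependence on $\tilde\theta$.} Put $\theta^\lambda=(a+\lambda c,c)$. The substitution $\mathsf a\mapsto\mathsf a+\lambda\mathsf c$ adds to each $L_i$ a combination of basis elements of lower weight. It multiplies $M_k$ on the right by a unitriangular matrix, so $\cS(\theta^\lambda,z)=\cS(\theta,z)$.

If $k\ge3$, then $d_2(\theta,\tilde\theta)\lesssim1$. This means that $\tilde\theta=\theta^\lambda+O(\eps)$ for a bounded $\lambda$. If $k=2$, then $\cS$ depends only on $c$, and $\tilde c=c+O(\eps)$. In both cases there is a fixed $p$ such that
\begin{equation}\label{close}
|\cS(\tilde\theta,z)-\cS(\theta,z)|\lesssim\eps(1+|z|)^p.
\end{equation}
By the same reasoning and (R1), the $\tilde L_i$ with $w_i<k$ are uniformly linearly independent.

The quadratic form of $\cS$ at $\Delta$ is $\omega|\Pi\Delta z|^2$. It vanishes only where the Gram determinant of $[M_k,\Delta z]$ does. At the limiting parameter, (R2) says that this polynomial is nonzero for $\Delta\notin H_k$. By Lemma 4 and (\ref{close}), the $(r_k+1)$th smallest eigenvalue of $\cG$ is bounded away from zero in probability. Hence $\cG^+=O_P(1)$, and $\ker\cG=H_k(\tilde\theta)$ with probability tending to one.

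\emph{Step 4: averaging.} The differences $\Gamma_j-(\alpha+\Lambda)$ and $\xi_{1j}\Gamma_j-(\gamma+\Lambda')$ are combinations of bounded matrices that do not depend on $j$. Their coefficients $\chi_j$ are centred functions of $W_j$. By (\ref{close}) and orthogonality of martingale differences,
\[
\frac1l\sum_j\chi_j\cS(\tilde\theta,z_j)=\frac1l\sum_j\chi_j\cS(\theta,z_j)+O_P(\eps)=O_P(\eps).
\]
By (\ref{res}), the two averages in (\ref{update}) therefore equal $\cG(\alpha+\Lambda)+O_P(\eps)$ and $\cG(\gamma+\Lambda')+O_P(\eps)$. So each of $\hat\alpha-\alpha$ and $\hat\gamma-\gamma$ is a bounded element of $H_k(\tilde\theta)$ plus $O_P(\eps)$.

For $w_i<k$ we have $\|\eps^k\tilde L_i\|_{k,\tilde\theta}\le\eps$. Now (\ref{update}) and (\ref{dec}) give
\[
\|\eps^2(\hat a-a)\|_{k,\tilde\theta}+\|\eps(\hat c-c)\|_{k,\tilde\theta}=O_P(\eps).
\]
The last assertion of Lemma 3(iii) transfers this bound to the norm at $\theta$.\done

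\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1}
\begin{enumerate}
\item Collect one record and compute $\theta^{(1)}$.
\item For $k=2,\dots,\kappa$, obtain $\theta^{(k)}$ from $\theta^{(k-1)}$ by (\ref{update}).
\item Let $\check\theta$ minimize $d_\kappa(\theta^{(\kappa)},\cdot)$ among the systems that have the known matrices.
\item Run the iteration of Lemma 1 for $\check\theta$ from $K_0$, and return its limit $(\check P,\check K)$. If $K_0$ does not stabilize $\check\theta$, return $(0,K_0)$.
\end{enumerate}
\end{minipage}}
\end{center}

\head{Remark 1} The only expectations in Algorithm 1 are the universal constants in $\Lambda$ and $\Lambda'$. The known matrices are needed only in Step 3, apart from fixing the sign of $c^{(1)}$.

\head{Theorem 1} Let $n\ge2$, let Assumptions 1 and 2 hold, and let the system be regular. For every $x_0$ and $T>0$, Algorithm 1 has the following rates.
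\begin{itemize}
\item[(i)] It estimates $(C,D)$ at rate $h^{1/2}$. If $C$ or $D$ is known, the rate is $h^{\kappa/2}$, and the estimate of $(A,B)$ is within $O_P(h)$ of the line $\{(A+\lambda C,B+\lambda D):\lambda\in\R\}$.
\item[(ii)] If one of $A,B$ and one of $C,D$ are known, it estimates all four matrices, $P^*$ and $K^*$ at rate $h^{(\kappa-1)/2}$. The gain $\check K$ is a stabilizer with probability tending to one, and its cost exceeds the optimal cost by $O_P(h^{\kappa-1})$.
\item[(iii)] If one of $A,B$ is known, the conclusions of (ii) hold with $\kappa'$ in place of $\kappa$.
\end{itemize}

\head{Proof} Lemmas 5 and 6 give $d_\kappa(\theta,\theta^{(\kappa)})=O_P(1)$. The true $\theta$ is feasible in Step 3, so Lemma 3(iii) gives $d_\kappa(\theta,\check\theta)=O_P(1)$. Work on an event where this quantity is bounded, and write $L_i$ for $L_i(\theta)$. For any $2\le k\le\kappa$,
\begin{equation}\label{err}
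\check a-a=\sum_{w_i<k}\lambda_iL_i+O(\eps^{k-1}),\qquad\check c-c=\sum_{w_i<k}\mu_iL_i+O(\eps^k),
\end{equation}
with $\lambda_i=O(\eps^{w_i-1})$ and $\mu_i=O(\eps^{w_i})$. In particular $\check c-c=O(\eps)$. Since $F=a+c^2/2$,
\begin{equation}\label{errF}
\check F-F=\sum_{w_i<k}\Big(\lambda_iL_i+\frac{\mu_i}2(cL_i+L_ic)\Big)+O(\eps|\mu|)+O(\eps^{k-1}).
\end{equation}

Take $k=\kappa$. By (R1), the $L_i$ with $w_i<\kappa$ have independent left blocks and independent right blocks. If $C$ or $D$ is known, one block of $\check c-c$ vanishes, and (\ref{err}) forces $\mu=O(\eps^\kappa)$. Then $\check F-F=\lambda_1c+O(\eps^2)$, because $w_2=3\le\kappa$. This proves (i). If $A$ or $B$ is also known, one block of (\ref{errF}) vanishes, which forces $\lambda=O(\eps^{\kappa-1})$.

For (iii), take $k=\kappa'$. The vanishing block of (\ref{errF}) and (R3) give $|\lambda|+|\mu|\lesssim\eps|\mu|+\eps^{\kappa'-1}$. Hence $|\lambda|+|\mu|\lesssim\eps^{\kappa'-1}$ for small $\eps$.

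In (ii) and (iii), $K_0$ stabilizes $\check\theta$ with probability tending to one. By Lemma 1, Step 4 then returns the Riccati solution and optimal gain of $\check\theta$, which depend smoothly on $\check\theta$. Finally, the cost of a feedback is smooth near $K^*$ and minimal there. So the excess cost is $O(|\check K-K^*|^2)$.\done

\section{Lower bounds}

In this section an \emph{input rule} chooses each $e_j$ from the past record and an independent randomization. The rule may depend on $h$. Let $\PP_\theta$ be the law of the record, and let $\mathrm{TV}$ be the total variation distance. The next lemma shows that $d_k$ is also the scale below which systems cannot be told apart. Representing the score as a Skorokhod integral is an idea of Gobet (2001).

\head{Lemma 7} Fix $\theta$ and $k$. Let $Z$ be a compact set such that the vectors $L_i(\theta)z$ with $w_i\le k$ span $\R^n$ for each $z\in Z$. Let $E$ be the event that every $z_j$ is a scalar multiple of a point of $Z$. There is a constant $c_1$ such that, for all small $h$, all input rules and all $\theta'$ with $d:=d_k(\theta,\theta')\le1$,
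\[
\mathrm{TV}(\PP_\theta,\PP_{\theta'})\le\PP_\theta(E^c)+c_1d.
\]

\head{Proof} Fix $z\in Z$ and write $\|\cdot\|=\|\cdot\|_{k,\theta}$. All bounds below are uniform in $z$, $\theta'$, $\tau\in[0,1]$ and small $\eps$.

\emph{Step 1: normalization.} Put $p=\eps^2(a+\tau(a'-a))$ and $q=\eps(c+\tau(c'-c))$. Their $\tau$-derivatives satisfy $\|\dot p\|+\|\dot q\|=\eps d$. Let $\Phi$ solve $d\Phi=p\Phi\,ds+q\Phi\circ dW$ with $\Phi(0)=I$, and put $Y_\tau=\Phi(1)z$. The operator $\cA_sU=\Phi(s)^{-1}U\Phi(s)$ on $\fm$ satisfies
\begin{equation}\label{ad}
d\cA_sU=\cA_s[U,p]\,ds+\cA_s[U,q]\circ dW.
\end{equation}
By Lemma 3, the coefficients of this linear equation are uniformly bounded operators on $(\fm,\|\cdot\|)$, a space of fixed dimension. Hence $\cA_s$ and its Malliavin derivative have uniformly bounded moments in operator norm.

Let $N_z$ be the positive square root of $\sum_{w_i\le k}\cL_iz(\cL_iz)^\top\in\R^{n\times n}$, and put $\cT U=N_z^{-1}Uz$. We have $|N_z^{-1}|\lesssim\eps^{-k}$, and $\sum_{w_i\le k}(\eta^\top\cT\cL_i)^2=1$ for every unit vector $\eta$. In particular $|\cT U|\lesssim\|U\|$. Variation of constants gives, for the Malliavin derivative and the $\tau$-derivative,
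\[
\mathsf D_sY_\tau=\Phi(1)N_z\beta_s,\qquad\partial_\tau Y_\tau=\Phi(1)N_zb,
\]
where
\[
\beta_s=\cT\cA_sq,\qquad b=\cT\Big(\int_0^1\cA_s\dot p\,ds+\int_0^1\cA_s\dot q\circ dW\Big).
\]
In every Malliavin--Sobolev norm of order one, $\beta$ is $O(1)$ and $b$ is $O(\eps d)$.

\emph{Step 2: the matrix $\mathcal C=\int_0^1\beta_s\beta_s^\top ds$ has uniformly bounded inverse moments.} We use Norris' lemma (Nualart, 2006, Lemma 2.3.2) in the following form. Let $df=f_0\,ds+f_1\,dW$ on $[0,1]$, where $f_0$ is itself an It\^o process. Suppose that the suprema of $f_0$, $f_1$ and the coefficients of $f_0$ have all moments. Then, for every $r$,
\[
\PP\Big(\int f^2<t^9,\ \int(f_0^2+f_1^2)\ge t\Big)=O(t^r)\qquad(t\to0),
\]
with a constant depending only on $r$ and those moments.

Fix a unit vector $\eta$. For $\|U\|\lesssim1$ put $f_U(s)=\eta^\top\cT\cA_sU$. Call $U$ \emph{visible} if $\PP(\int f_U^2<t)=O(t^r)$ for every $r$, uniformly. By (\ref{ad}),
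\[
df_U=\big(f_{[U,p]}+\tfrac12f_{[[U,q],q]}\big)ds+f_{[U,q]}dW.
\]
If $[U,q]$ is visible, Norris' lemma shows that $U$ is visible. Applying the lemma to both $f_U$ and $f_{[U,q]}$ gives
\[
\PP\Big(\int f_U^2<t^{81},\ \int f_{[U,p]}^2\ge3t\Big)=O(t^r).
\]
So $U$ is also visible if $[U,p]$ is.

Choose $i$ with $w_i\le k$ and $|\eta^\top\cT\cL_i|\ge r_{k+1}^{-1/2}$, and put $U=L_i(p,q)$. By Lemma 3(iii), $|f_U(0)|$ is bounded away from zero. The $\frac13$-H\"older seminorm of $f_U$ has bounded moments, so $U$ is visible. Removing the letters of $L_i$ one at a time shows that $q$ is visible. That is, $\PP(\eta^\top\mathcal C\eta<t)=O(t^r)$ uniformly in $\eta$. Since $\mathcal C$ has bounded moments, covering the unit sphere (Nualart, 2006, Lemma 2.3.1) bounds all moments of $\mathcal C^{-1}$.

\emph{Step 3: one transition.} Let $I_\tau$ be the Skorokhod integral of $\beta_s^\top\mathcal C^{-1}b$. Steps 1 and 2 give $\E I_\tau^2\lesssim hd^2$. They also give $\partial_\tau\E\psi(Y_\tau)=\E[\psi(Y_\tau)I_\tau]$ for bounded smooth $\psi$ with bounded gradient.

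Take such a $\psi$ that is positive and bounded away from zero, and put $\psi_\tau=(\psi-1)/(1+\tau(\psi-1))$. Then $\partial_\tau\psi_\tau=-\psi_\tau^2$, so
\[
\frac d{d\tau}\E\psi_\tau(Y_\tau)=\E\big[\psi_\tau(Y_\tau)I_\tau-\psi_\tau(Y_\tau)^2\big]\le\tfrac14\E I_\tau^2.
\]
Integration gives $\E\psi(Y_0)+\E[1/\psi(Y_1)]\ge2-O(hd^2)$. The infimum of the left side over $\psi$ is twice the Hellinger affinity of the laws of $Y_0$ and $Y_1$. This affinity is thus at least $1-O(hd^2)$. By linearity, the same holds for all scalar multiples of $z$.

\emph{Step 4: the whole record.} Let $\PP'$ use the transition of $\theta'$ when $z_j$ is a multiple of a point of $Z$, and the transition of $\theta$ otherwise. Conditioning on one step at a time, the affinity of $\PP_\theta$ and $\PP'$ is at least $(1-O(hd^2))^l\ge1-O(d^2)$. Hence $\mathrm{TV}(\PP_\theta,\PP')\lesssim d$. The measures $\PP'$ and $\PP_{\theta'}$ agree on $E$, which completes the proof.\done

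To cover every input rule, we need the spanning condition at all $z\neq0$. The next lemma supplies it. Its analogue for associative words is due to Klep and \v{S}penko (2015).

\head{Lemma 8} If $m\le n$, then $H_k(\theta)=\fm$ for almost every $\theta$ and some $k\le c_0\log n$, where $c_0$ is an absolute constant.

\head{Proof} One example suffices. Form the binary tree on $\{1,\dots,n\}$ in which $\lfloor j/2\rfloor$ is the parent of $j$. For $i\le m$, attach $n+i$ as an extra child of $i$. Give the extra vertices colour $0$ and the root colour $1$. Give each other vertex $j$ one of the colours $2,\dots,7$, according to its depth modulo $3$ and the parity of $j$. Any vertex and its neighbours then have distinct colours.

Write $s(j)$ for the colour of $j$, and let $c=\operatorname{diag}(2^{s(j)}-1)$. Let $a$ be the adjacency matrix with its last $m$ rows set to zero. Denote by $a_{ss'}$ the part of $a$ with rows of colour $s$ and columns of colour $s'$. The numbers $2^s-2^{s'}$ with $s\ne s'$ are distinct and nonzero. By Vandermonde's determinant, each $a_{ss'}$ is a combination of the $(\operatorname{ad}c)^pa$ with $1\le p\le56$.

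Let $E_{ij}$ be the matrix units. If $j$ is a child of the root, then $E_{1j}=a_{1s(j)}$, and $E_{j1}=a_{s(j)1}$ when $j\le n$. If $j$ is a child of $i\ne1$, then
\[
[E_{1i},a_{s(i)s(j)}]=E_{1j},\qquad\text{and}\qquad[a_{s(j)s(i)},E_{i1}]=E_{j1}\ \text{ when }j\le n.
\]
So all these units are reached with weight $O(\log n)$. Together with their pairwise brackets they span the traceless part of $\fm$. Finally, $c$ has nonzero trace.\done

\head{Lemma 9} For almost every stabilizable system, $K^*$ has a nonzero derivative with respect to $A$, with respect to $B$, and along the line $(A+\lambda C,B+\lambda D)$.

\head{Proof} Replace $A$ by $A-tI$, and put $P=\bar P/t$. The SARE becomes $2\bar P=Q-S^\top R^{-1}S+O(1/t)$, and it is analytic in $1/t$ and the coefficients. Put $\bar P_0=\frac12(Q-S^\top R^{-1}S)>0$. The implicit function theorem gives, for large $t$,
\[
K^*=-R^{-1}S-t^{-1}R^{-1}\big[B^\top\bar P_0+D^\top\bar P_0(C-DR^{-1}S)\big]+O(t^{-2}),
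\]
and this expansion may be differentiated.

For almost every $(B,C,D)$, both $D$ and the square bracket are nonzero. The derivatives with respect to $t$, $B$ and $\lambda$ are then nonzero for large $t$. The values of $t$ for which the system is stabilizable form a half-line. On it these derivatives are analytic, so they have only countably many zeros. Fubini's theorem completes the proof.\done

\head{Theorem 2} Let $n\ge2$, $R>0$ and $Q-S^\top R^{-1}S>0$. The following statements hold for almost every stabilizable system, every $x_0$ and every $T>0$.
\begin{itemize}
\item[(i)] Suppose that $A$ and $B$ are unknown. Under any input rule, no estimator of $K^*$ is consistent throughout a neighbourhood of the system, even if $C$ and $D$ are known.
\item[(ii)] Let $e_j=\sigma e_j'$, where the $e_j'$ satisfy Assumption 2. Suppose that their support is a compact subset of
\[
\{v:\ L_1(\theta)(0,v),\dots,L_n(\theta)(0,v)\text{ are linearly independent}\},
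\]
and that $\sigma$ is a sufficiently large constant. If $A$ or $B$ is unknown, $K^*$ cannot be estimated faster than $h^{(\kappa-1)/2}$. An unknown $C$ or $D$ cannot be estimated faster than $h^{\kappa/2}$. If no matrix is known, $(C,D)$ cannot be estimated faster than $h^{1/2}$.
\item[(iii)] Suppose that $m\le n$ and that $A$ or $B$ is unknown. Under any input rule, $K^*$ cannot be estimated faster than $h^{(c_0/2)\log n}$.
\end{itemize}

\head{Proof} In each case we exhibit a second system whose record stays at total variation distance bounded away from $1$ from that of $\theta$. An estimator with error of smaller order than the difference between the two targets would force that distance to tend to $1$.

(i) Replacing $(A,B)$ by $(A+\lambda C,B+\lambda D)$ has the same effect on the record as replacing $W(s)$ by $W(s)+\lambda s$. By the Cameron--Martin theorem, the distance between the records is at most a constant less than $1$, independent of $h$. By Lemma 9, $K^*$ changes for all small $\lambda\ne0$.

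(ii) Let $\Psi$ solve $d\Psi=A\Psi\,ds+C\Psi\,dW$ with $\Psi(0)=I$. Choose $\bar r$ such that $\sup_{s\le T}|\Psi(s)x_0|<\bar r$ with positive probability. Given $W$, the solution of (\ref{limit}) is $\Psi x_0$ plus a centred continuous Gaussian process. Such a process lies in the open unit ball with positive probability. By weak convergence, for every fixed $\sigma$,
\[
\liminf_{h\to0}\PP_\theta\big(|X(t_j)|<\bar r+1\text{ for all }j\big)>0.
\]
Put $Z=\{|x|\le\bar r+1\}\times\sigma\operatorname{supp}(e_0')$. By homogeneity and compactness, $Z$ satisfies the hypothesis of Lemma 7 with $k=\kappa$ once $\sigma$ is large. The distance therefore stays away from $1$ whenever $d_\kappa(\theta,\theta')$ is below a small constant.

Each of the following changes has $d_\kappa\lesssim\delta$, where $\Delta$ is a fixed matrix.
\begin{itemize}
\item Add $\delta\eps^{\kappa-1}\Delta$ to $A$ or to $B$. By Lemma 9, for a suitable $\Delta$ this moves $K^*$ by an amount of exact order $\delta\eps^{\kappa-1}$.
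\item Add $\delta\eps^\kappa\Delta$ to $C$ or to $D$, keeping the other three matrices fixed.
\item Replace $(a,c)$ by $(a,(1+\delta\eps)c)$.
\end{itemize}
A small fixed $\delta$ gives the three assertions.

(iii) Take $k$ from Lemma 8, and let $Z$ be the unit sphere. Then $E^c$ is empty in Lemma 7. Add $\delta\eps^{k-1}\Delta$ to the unknown drift matrix, and conclude as in (ii).\done

\head{Remark 2} By (R1), the set in Theorem 2(ii) is open, dense and symmetric. For $m=1$ it is $\{v\ne0\}$, so the requirement is that $e_j'$ be bounded and bounded away from zero. Theorem 1 also covers Gaussian noise, but we do not claim that its rates are optimal there.

\section{An example}

We check the hypotheses by hand for the system of Zhang and Li (2022):
\[
A=\begin{pmatrix}0&-0.6\\0.6&-0.3\end{pmatrix},\quad B=\begin{pmatrix}0.05\\0.01\end{pmatrix},\quad C=\begin{pmatrix}-0.02&0.03\\-0.05&0.02\end{pmatrix},\quad D=\begin{pmatrix}0.001\\0.03\end{pmatrix}.
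\]
Here $\kappa=3$, $\kappa'=2$ and $C^2=-0.0011\,I$.

At $z=(0,1)$, the first two brackets give $D$ and $CB-AD=(0.0173,0.0061)^\top$. These are independent and $C\neq0$, so (R1) holds. Since $C$ is invertible, the two entries of $Cx+Dv$ are coprime linear forms. This gives (R2), as in the proof of Lemma 2. The pairs $C,C^2$ and $D,CD$ are independent, which is (R3). Finally, $\det[D,AD]=5.316\times10^{-4}$ gives (R4).

With only $D$ known, one trajectory thus gives $C$ with error $O_P(l^{-3/2})$. It gives $(A,B)$ with error $O_P(l^{-1})$ up to a multiple of $(C,D)$, and that multiple cannot be estimated consistently. With $B$ known as well, it gives $P^*$ and $K^*$ with error $O_P(l^{-1})$.

\section{Conclusions}

For a generic SLQ problem with one Brownian motion and at least two states, one exactly sampled trajectory on a fixed interval determines the optimal gain, in the limit of fine sampling, if and only if a drift matrix is known. When a diffusion matrix is known too, the rate attained is governed by the weight of the $n$th Lie bracket and improves with $n$. The results are asymptotic for a fixed system, and their constants are not uniform in $n$. Two questions remain open: the exact exponent when neither $C$ nor $D$ is known, and the exact exponent of the best adaptive input.

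\end{document}
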